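# The Worst-Case Variance of Pauli Shadows Grows Faster Than $3^k$: Limits on Quantum Shadow Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical shadows let one quantum sample update every parameter of a variational circuit, at the price of a variance exponential in the locality $k$. For random Pauli shadows and a $k$-local observable of norm one, Huang, Kueng and Preskill bound this variance by $4^k$. Heidari et al. state the bound $3^k$ in their analysis of quantum shadow gradient descent (QSGD). We show that neither is the right order. Over fully separable inputs, the worst-case variance is $\Theta(\beta^k)$, where $\beta=(22-\sqrt{13})/6=3.0657\ldots$. Over all inputs, the base is strictly larger than $\beta$ and at most $13/4$.

We then prove that Pauli shadows are asymptotically optimal among all single-copy protocols that read estimates linearly from a fixed unbiased snapshot. On $d\ge 10^{7k}$ qubits, the best worst-case variance of such a protocol, averaged over the support of the observable, is $\Theta(\beta^k)$, with entangled inputs and measurements allowed. For uniformly random Pauli measurements, even nonlinear estimators cannot reach accuracy $\varepsilon$ with $O(3^k/\varepsilon^2)$ samples. Finally, the worst-case convergence constant of QSGD for one-parameter circuits on separable data is $\Theta(\beta^k)$.

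## 1 Introduction

Learning from quantum data differs from classical learning in that a measured sample cannot be used again. This matters when training a variational quantum algorithm (VQA). The partial derivatives of the loss are expectations of observables that need not commute, and the parameter-shift rule spends fresh samples on each of them.

Heidari et al. [1] address this difficulty with QSGD. Each sample is measured in a random Pauli basis and turned into a classical shadow [2], from which the whole gradient is computed. If every partial derivative involves at most $k$ qubits, the cost is governed by the variance of the shadow estimate of a bounded $k$-qubit observable. The same quantity governs the use of shadows for predicting local properties in general.

This variance is at most $4^k$, and it reaches $3^k$ for Pauli strings [2]. Theorems 1 and 2 of [1] are stated with the factor $3^k$ for all $k$-local observables. Their proofs give $9^k$, and the authors remark that this can be improved. We ask how far it can be improved, whether by a better analysis, a different measurement, or a different estimator.

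### 1.1 Summary of the main contributions

Throughout,
$$\beta:=\frac{22-\sqrt{13}}6=3.0657\ldots$$

- **A better analysis.** The worst-case variance of Pauli shadows over fully separable inputs is $\Theta(\beta^k)$ (Theorem 1). Over all inputs it is at most $(13/4)^k$, and its exponential base is strictly larger than $\beta$ (Theorem 2).
- **A different measurement.** For fixed $k$ and a growing number of qubits, Pauli shadows are minimax optimal among all protocols with fixed unbiased snapshots, up to a vanishing additive error in the second moment. Averaged over supports, the optimum is $\Theta(\beta^k)$ even when inputs may be entangled. In the same limit, the factor $9^k$ is optimal if the snapshot must be a weighted physical state (Theorem 3).
- **A different estimator.** From uniformly random Pauli measurements, every estimator needs $\Omega(3.0007^k/\varepsilon^2)$ samples in the worst case, for $\varepsilon\le1/6$ (Theorem 4).
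- **Convergence.** There is a one-parameter circuit with a product input for which the convergence constant of QSGD is $\Omega(\beta^k)$ (Theorem 5).

In particular, Theorems 1 and 2 of [1] do not hold with the factor $3^k$. Section 4 gives a three-qubit counterexample to the first that can be checked by hand.

## 2 Preliminaries and Model

**Notation:** We write $\vec\sigma=(X,Y,Z)$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. A *contraction* is a Hermitian matrix with $\|O\|\le1$. A state is *separable* if it is a mixture of products of single-qubit states. The letters $c,c'$ denote positive absolute constants that may change from line to line.

We state our bounds for second moments. For an unbiased estimate of a contraction, the variance and the second moment differ by at most $1$.

### 2.1 Shadow-based estimators

**Pauli shadows.** Each of $k$ qubits is measured along a uniformly random coordinate axis. The outcome is $x=(n_1,\dots,n_k)$, where each $n_j$ is one of the six signed coordinate vectors of $\mathbb R^3$. The POVM element and the snapshot are
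$$E_x=\bigotimes_j\frac{I+n_j\cdot\vec\sigma}6,\qquad \hat\rho_x=\bigotimes_j\frac{I+3n_j\cdot\vec\sigma}2 .$$
The snapshot is unbiased, and $\|\hat\rho_x\|_1=3^k$. For complex matrices $F,F'$ and a state $\tau$, put
$$\mathsf M(F,F')=\sum_xE_x\,\overline{\operatorname{tr}(F\hat\rho_x)}\operatorname{tr}(F'\hat\rho_x),\qquad Q_\tau(F,F')=\operatorname{tr}\big(\tau\,\mathsf M(F,F')\big).$$
Then $Q_\tau(O):=Q_\tau(O,O)$ is the second moment of the estimate of $O$. We study
$$v_k=\max_{\tau,\,O}Q_\tau(O),\qquad v_k^{\rm sep}=\max_{\tau\text{ separable},\,O}Q_\tau(O),$$
where $O$ ranges over $k$-qubit contractions.

**Linear shadow protocols.** A linear shadow protocol on $d$ qubits consists of any finite POVM $\{E_x\}$ and, for each set $B$ of $k$ qubits, Hermitian matrices $A_x^B$ on $B$ such that
$$\sum_x\operatorname{tr}(E_x\rho)A_x^B=\rho_B\quad\text{for every state }\rho. \tag{1}$$
The measurement may be entangled across all $d$ qubits, but it does not depend on $B$. The snapshots may depend on $B$, but not on the state or the observable. Clifford shadows, shallow shadows and all fixed dual frames are examples. Define
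$$r(\rho,B)=\max_O\sum_x\operatorname{tr}(E_x\rho)\operatorname{tr}(OA^B_x)^2,$$
$$\mathcal R^{\max}=\max_{\rho,B}r(\rho,B),\qquad \mathcal R^{\rm avg}=\max_\rho\mathbb E_B\,r(\rho,B).$$
Here $O$ ranges over contractions on $B$, and $\mathbb E_B$ is the uniform average over sets of size $k$. Both maxima over $\rho$ include entangled states.

### 2.2 Variational quantum algorithms

As in [1], the ansatz $U(\vec a)$ consists of fixed gates and $p$ Pauli rotations $e^{ia_jP_j}$, followed by a POVM $\{M_{\hat y}\}$. The loss $\ell$ takes values in $[0,1]$. For a label $y$, let
$$L_y(\vec a)=\sum_{\hat y}\ell(y,\hat y)\,U(\vec a)^\dagger M_{\hat y}U(\vec a).$$
The objective $\mathcal L(\vec a)$ is the expectation of $L_y(\vec a)$ over a random labeled sample. The ansatz is *$k$-local* if each $\partial_jL_y(\vec a)$ acts on at most $k$ qubits.

**QSGD.** At step $t$, QSGD forms the Pauli snapshot $\hat\rho$ of a fresh sample with label $y$. It computes $g_j=\operatorname{tr}(\partial_jL_y(\vec a^{(t)})\hat\rho)$ and sets $\vec a^{(t+1)}=\vec a^{(t)}-\eta g$.

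We call $C$ a *convergence constant* if, for every $\epsilon\in(0,1)$ and every $n$, the step size $\eta=\epsilon/C$ gives
$$\mathbb E\Big[\frac1n\sum_{t=1}^n\|\nabla\mathcal L(\vec a^{(t)})\|_2^2\Big]\le\epsilon+\frac C{n\epsilon}. \tag{2}$$
Theorem 2 of [1] would make $2p^{3/2}3^k$ a convergence constant.

## 3 Main Results

Section 3.1 treats Pauli shadows. Sections 3.2 and 3.3 allow other measurements and other estimators, and Section 3.4 returns to training.

### 3.1 Variance of Pauli shadows

We begin with a known formula [2], whose short proof is in Appendix A.

**Lemma 1.** *On one qubit, for $F=f_0I+f\cdot\vec\sigma$ and $F'=f_0'I+f'\cdot\vec\sigma$,*
$$\mathsf M(F,F')=(\bar f_0f_0'+3\bar f\cdot f')I+(\bar f_0f'+f_0'\bar f)\cdot\vec\sigma. \tag{3}$$
*The map $\mathsf M$ is multiplicative under tensor products. It is unchanged if the measurement axes are drawn uniformly from the sphere. Hence $Q_{U\tau U^\dagger}(UFU^\dagger)=Q_\tau(F)$ for every product $U$ of single-qubit unitaries.*

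The second term of (3) couples Pauli strings of different weights. Our first theorem determines how much a bounded observable can gain from this coupling.

**Theorem 1.** *For every $k\ge1$,*
$$c\,\beta^k\le v_k^{\rm sep}\le\beta^k .$$
*The maximum $v_k^{\rm sep}$ is attained at the input $|0\rangle^{\otimes k}$.*

The proof is in Appendix B. The upper bound compares $Q_\tau$ with a form $\operatorname{tr}(F^\dagger SFS)$, a comparison that survives tensor products. On one qubit it is tight for a diagonal operator, a raising operator and a lowering operator. The lower bound takes all products of these with equally many raising and lowering factors. The noncommutative little Grothendieck inequality then yields a single bounded observable.

**Theorem 2.** *For every $k\ge1$, $v_k\le(13/4)^k$. Moreover, $\lim_k v_k^{1/k}$ exists and*
$$\beta<\lim_{k\to\infty}v_k^{1/k}\le\frac{13}4 .$$

The proof is in Appendix C. The strict inequality shows that separability cannot be dropped from Theorem 1.

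### 3.2 Other measurements

**Theorem 3.** *Let $d\ge k$ and $\xi=5k\,216^k/\sqrt{d-k+1}$.*

1. *Every linear shadow protocol satisfies $\mathcal R^{\max}\ge v_k-\xi$ and $\mathcal R^{\rm avg}\ge v_k^{\rm sep}-\xi$.*
2. *Pauli shadows satisfy $\mathcal R^{\max}=v_k$ and $\mathcal R^{\rm avg}\le v_k^{\rm sep}+\xi$.*
3. *Suppose that $A_x^B=w_x^B\phi_x^B$, with a real weight $w_x^B$ and a density matrix $\phi_x^B$. Then $\mathbb E_B\mathbb E_x(w_x^B)^2\ge9^k-\xi$ at the maximally mixed input.*

*In particular, for $d\ge10^{7k}$,*
$$\inf_{\text{linear shadow protocols}}\mathcal R^{\rm avg}=\Theta(\beta^k).$$

The proof is in Appendix D. We have not optimized the condition on $d$. Some condition is needed, since for $d=k$ global Clifford shadows have variance $O(2^k)$ [2].

Part 3 concerns shadows that are prepared again as physical states and sent through a circuit. Measuring a $\pm1$-valued observable on $\phi_x^B$ and multiplying by $w_x^B$ gives second moment $\mathbb E(w_x^B)^2$. The appendix of [1] uses weights $\pm3$ on each qubit and obtains $9^k$. For estimates of this kind, that factor is asymptotically optimal.

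### 3.3 Other estimators

One may instead keep the Pauli measurements and adapt the post-processing to the observable and the data. This also fails to give $3^k$.

**Theorem 4.** *Let $k$ be a multiple of $3$ and $0<\varepsilon\le1/6$. There is a $k$-qubit contraction $O$ with the following property. Suppose an estimator receives $n$ independent uniformly random Pauli measurements of $\tau$. If it is within $\varepsilon$ of $\operatorname{tr}(O\tau)$ with probability at least $2/3$ for every $\tau$, then*
$$n\ge\frac{3^k}{81\varepsilon^2}\Big(\frac{1369}{1368}\Big)^{k/3}\ge\frac{3.0007^k}{81\varepsilon^2}.$$

The estimator may be biased and nonlinear. Other values of $k$ follow, with a smaller constant, by adding one or two idle qubits. The proof is in Appendix E.

### 3.4 Convergence analysis

**Theorem 5.** *For every $k$-local ansatz, $p^2(13/4)^k$ is a convergence constant of QSGD. If the samples are separable, so is $p^2\beta^k$.*

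*Conversely, for every sufficiently large $k$ there is a $k$-qubit ansatz with $p=1$, trained on the single labeled state $|0\rangle^{\otimes k}$, for which every convergence constant is at least $c\beta^k$. This holds for every initialization.*

The proof is in Appendix F. It follows the actual iterates and shows that a smaller constant violates (2) even as $n\to\infty$. We make no claim that the power of $p$ is optimal.

## 4 Numerical Example

The factor $3^k$ already fails for $k=3$. Take
$$O=\tfrac1{10}\,(9\,ZZZ+IIZ+3\,XXX+3\,YYX),\qquad \tau=|00\rangle\langle00|\otimes I/2 .$$
Where $Z_1Z_2=1$, the operator $XX+YY$ vanishes and $O=Z_3$. Where $Z_1Z_2=-1$, it has eigenvalues $\pm2$, so $O$ has blocks $(-8Z_3\pm6X_3)/10$. Hence $\|O\|=1$. Also $\operatorname{tr}(O\tau)=0$.

By (3), the nonzero contributions to the variance are exactly the following.

| Terms | Contribution |
|---|---|
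| Squares of $ZZZ$, $XXX$, $YYX$ | $27(81+9+9)/100=26.73$ |
| Square of $IIZ$ | $3/100=0.03$ |
| Cross term of $ZZZ$ and $IIZ$ | $2\cdot9\cdot3/100=0.54$ |
| **Total** | $\mathbf{27.3>27}$ |

Theorem 1 gives the upper bound $\beta^3\approx28.8$ for this input.

## 5 Related results

Classical shadows and the bound $4^k$ are due to Huang, Kueng and Preskill [2], who also prove a lower bound of order $3^k$ for local measurements. Lower bounds of that order for general single-copy measurements follow from families of $3^k$ anticommuting Pauli strings [3, 4]. To our knowledge, $3$ and $4$ were the best published lower and upper bounds on the base for general observables of bounded operator norm.

The result closest to Theorem 3 is by Nguyen et al. [5]. They show that the Pauli measurement of one qubit is optimal for rank-one projections among measurements whose effects have equal trace. They also give numerical evidence for product observables on many qubits. Optimized dual frames are studied in [6, 7], and minimax post-processing for a fixed observable in [8]. Theorem 4 limits what these methods can achieve on Pauli data. Nie et al. [9] prove that the canonical estimator is minimax for full-support Pauli strings under two-sided locally randomized ensembles. Abbas et al. [10] study the limits of single-copy gradient estimation without a locality assumption.

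Our proofs borrow three tools. The noncommutative little Grothendieck inequality is due to Pisier and Haagerup [11, 12], and the form $\operatorname{tr}(F^\dagger SFS)$ is familiar from the same theory. Lemma 3 is the conditioning argument of Raghavendra and Tan [13], as applied to quantum states by Brandão and Harrow [14]. Averaging an estimator over a symmetry group is standard in quantum estimation [15].

## Conclusion

The variance of Pauli shadows on separable inputs has base exactly $(22-\sqrt{13})/6$. On systems with $d\ge10^{7k}$ qubits, the same base is optimal for all linear shadow protocols when supports are averaged. It is also necessary in the convergence guarantee of QSGD.

We have not determined the base for entangled inputs on the worst support. It lies in $(\beta,13/4]$. Our lower bounds do not cover schemes that both change the measurement and adapt the snapshots to the state or the observable.

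## References

[1] M. Heidari, M. A. Naved, Z. Honjani, W. Xie, A. J. Grama, W. Szpankowski. Quantum shadow gradient descent for variational quantum algorithms. arXiv:2310.06935.

[2] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics* 16, 1050 (2020).

[3] Z. Jiang, A. Kalev, W. Mruczkiewicz, H. Neven. Optimal fermion-to-qubit mapping via ternary trees with applications to reduced quantum states learning. *Quantum* 4, 276 (2020).

[4] S. Chen, W. Gong, Q. Ye. Optimal tradeoffs for estimating Pauli observables. FOCS 2024.

[5] H. C. Nguyen, J. L. Bönsel, J. Steinberg, O. Gühne. Optimising shadow tomography with generalised measurements. arXiv:2205.08990.

[6] L. Innocenti et al. Shadow tomography on general measurement frames. arXiv:2301.13229.

[7] L. E. Fischer, T. Dao, I. Tavernelli, F. Tacchino. Dual frame optimization for informationally complete quantum measurements. arXiv:2401.18071.

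[8] A. Caprotti, J. Morris, B. Dakić. Post-processing optimization and optimal bounds for non-adaptive shadow tomography. arXiv:2601.16266.

[9] X. Nie, T. Zhang, Y. Wu, L. Chen. Exact Clifford optimality for two-sided locally randomized classical shadows. arXiv:2610.04621.

[10] A. Abbas et al. On quantum backpropagation, information reuse, and cheating measurement collapse. arXiv:2305.13362.

[11] U. Haagerup. The Grothendieck inequality for bilinear forms on C\*-algebras. *Adv. Math.* 56, 93 (1985).

[12] G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 237 (2012).

[13] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.

[14] F. Brandão, A. Harrow. Product-state approximations to quantum ground states. STOC 2013.

[15] A. Holevo. *Probabilistic and Statistical Aspects of Quantum Theory.* North-Holland, 1982.

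## Appendix A. Proof of Lemma 1

On one qubit,
$$\mathsf M(F,F')=\mathbb E_n\,(I+n\cdot\vec\sigma)(\bar f_0+3\bar f\cdot n)(f_0'+3f'\cdot n).$$
The first and third moments of $n$ vanish, and $\mathbb E\,nn^T=I/3$. This holds both for the six signed coordinate vectors and for the sphere, and gives (3) in both cases. Multiplicativity follows from the product form of $E_x$ and $\hat\rho_x$. The last claim follows from rotation invariance of the sphere. ∎

## Appendix B. Proof of Theorem 1

Since $Q_\tau(O)$ is linear in $\tau$, its maximum over separable states is attained at a pure product state. By Lemma 1 we may take $|0\rangle^{\otimes k}$. Write $Q$ for the corresponding form.

**Upper bound.** On one qubit, (3) gives
$$Q(F)=\tfrac32|F_{00}|^2+\tfrac12|F_{11}|^2-\operatorname{Re}(\bar F_{00}F_{11})+\tfrac32\big(|F_{01}|^2+|F_{10}|^2\big).$$
Put
$$\theta=\frac{5-\sqrt{13}}2,\qquad \lambda_0=\frac{3+\theta}2=\frac{11-\sqrt{13}}4,\qquad \lambda_1=\frac{1+1/\theta}2=\frac{11+\sqrt{13}}{12}.$$
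Then $0<\theta<1$, $\lambda_0>\lambda_1$, $\lambda_0\lambda_1=9/4$ and $\lambda_0+\lambda_1=\beta$. With $S=\operatorname{diag}(\sqrt{\lambda_0},\sqrt{\lambda_1})$,
$$\operatorname{tr}(F^\dagger SFS)-Q(F)=\frac1{2\theta}\,|\theta F_{00}+F_{11}|^2\ge0. \tag{4}$$
An inequality between positive semidefinite forms is preserved by tensor powers. With $S_k=S^{\otimes k}$ and any contraction $O$, Cauchy–Schwarz now gives
$$Q(O)\le\operatorname{tr}(OS_kOS_k)\le\operatorname{tr}(S_kO^2S_k)\le\operatorname{tr}S_k^2=\beta^k .$$

**Lower bound.** We use the following form of the noncommutative little Grothendieck inequality [11; 12, Section 8]. For a linear map $T$ from a complex matrix algebra with the operator norm into a Hilbert space, and any finite family $K_\alpha$,
$$\sum_\alpha\|TK_\alpha\|^2\le\|T\|^2\Big(\Big\|\sum_\alpha K_\alpha^\dagger K_\alpha\Big\|+\Big\|\sum_\alpha K_\alpha K_\alpha^\dagger\Big\|\Big).$$

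**Lemma 2.** *If $\sum K_\alpha^\dagger K_\alpha\preceq\kappa I$ and $\sum K_\alpha K_\alpha^\dagger\preceq\kappa I$, then for every state $\tau$ some contraction $O$ satisfies $Q_\tau(O)\ge\frac1{4\kappa}\sum_\alpha Q_\tau(K_\alpha)$.*

*Proof.* Apply the inequality to the map sending $F$ to the random variable $\operatorname{tr}(F\hat\rho_x)$. It gives $F$ with $\|F\|\le1$ and $Q_\tau(F)\ge\frac1{2\kappa}\sum Q_\tau(K_\alpha)$. Write $F=O_1+iO_2$ with contractions $O_1,O_2$. Snapshots are Hermitian, so $Q_\tau(F)=Q_\tau(O_1)+Q_\tau(O_2)$. ∎

Let
$$u=\frac{\lambda_0-\lambda_1}{\lambda_0-\theta^2\lambda_1},\qquad q_0=1-u,\qquad q_1=1-\theta^2u,\qquad z=\sqrt{q_0q_1}.$$
All four numbers lie in $(0,1)$, and
$$\lambda_0q_0=\lambda_1q_1=\tfrac32z. \tag{5}$$
Define
$$K_0=\sqrt u\,\operatorname{diag}(1,-\theta),\qquad K_1=\sqrt z\,|1\rangle\langle0|,\qquad K_{-1}=K_1^\dagger .$$
The right side of (4) vanishes on each of them. By (5), $Q(K_{\pm1})=3z/2$ and
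$$Q(K_0)=\lambda_0(1-q_0)+\lambda_1(1-q_1)=\beta-3z.$$

Call $\alpha\in\{-1,0,1\}^k$ *balanced* if its entries sum to zero, and put $K_\alpha=\bigotimes_jK_{\alpha_j}$. Consider the walk with steps $\pm1$, each of probability $3z/(2\beta)$, and step $0$ otherwise. The local limit theorem gives
$$\sum_{\alpha\text{ balanced}}Q(K_\alpha)=\beta^k\Pr[\text{the walk is at }0\text{ after }k\text{ steps}]\ge\frac{c\,\beta^k}{\sqrt k}.$$

The matrix $\sum_{\alpha\text{ balanced}}K_\alpha^\dagger K_\alpha$ is diagonal. Its entry at a string with $h$ ones is
$$\sum_j\binom{k-h}j\binom hj(1-q_0)^{k-h-j}(1-q_1)^{h-j}z^{2j}.$$
Since $z^2=q_0q_1$, this is the probability that independent variables $\operatorname{Bin}(k-h,q_0)$ and $\operatorname{Bin}(h,q_1)$ are equal. One of them has at least $k/2$ trials, so this probability is at most $c'/\sqrt k$.

The balanced family is closed under adjoints, so the same bound holds for $\sum K_\alpha K_\alpha^\dagger$. In Lemma 2 the two factors $\sqrt k$ cancel, giving $v_k^{\rm sep}\ge c\beta^k$. ∎

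## Appendix C. Proof of Theorem 2

**Upper bound.** The map $\mathcal N(F)=\frac32\operatorname{tr}(F)I+\frac14F$ is completely positive, and $\mathcal N(I)=\frac{13}4I$. Expanding (3) gives the one-qubit identity
$$\mathcal N(F^\dagger F')-\mathsf M(F,F')=\tfrac14\,(3f_0I-f\cdot\vec\sigma)^\dagger(3f_0'I-f'\cdot\vec\sigma).$$
Therefore the $8\times8$ block matrices indexed by $P,P'\in\{I,X,Y,Z\}$ satisfy
$$0\preceq[\mathsf M(P,P')]\preceq[\mathcal N(PP')].$$
Take tensor powers and contract with the Pauli coefficients of a contraction $O$. This yields
$$\mathsf M(O,O)\preceq\mathcal N^{\otimes k}(O^2)\preceq(13/4)^kI .$$
Tensor products also give $v_{k+l}\ge v_kv_l$, so the limit exists by Fekete's lemma.

**Strict lower bound.** We keep the notation of Appendix B and perturb its construction on two qubits.

*Step 1: a family that fixes $S_2$.* Put $D=K_0$, $X'=\sqrt{z/2}\,X$ and $Y'=\sqrt{z/2}\,Y$. By (5),
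$$DSD+X'SX'+Y'SY'=S.$$
Let $F_1,\dots,F_9$ be the tensor products of two of these three matrices. Write $DS=\operatorname{diag}(b_0,b_1)$, where $b_0>0>b_1$. Set $\mu_1=-2b_0b_1$ and $\mu_2=b_0^2+b_1^2$, both positive.

Let $\Gamma$ be the symmetric $9\times9$ matrix whose nonzero entries, up to symmetry, are
$$\Gamma_{DD,X'X'}=\mu_1,\quad \Gamma_{DD,Y'Y'}=-\mu_1,\quad \Gamma_{DX',X'D}=\mu_2,\quad \Gamma_{DY',Y'D}=-\mu_2 .$$
Direct multiplication gives
$$\sum_{\alpha,\alpha'}\Gamma_{\alpha\alpha'}F_\alpha S_2F_{\alpha'}=z\big[\mu_1(b_0^2+b_1^2)+2\mu_2b_0b_1\big]\big(|00\rangle\langle11|+|11\rangle\langle00|\big)=0 .$$
For small $s>0$, define the Hermitian matrices
$$H_\alpha=\sum_{\alpha'}\big((I+s\Gamma)^{1/2}\big)_{\alpha\alpha'}F_{\alpha'}.$$
They satisfy
$$\sum_\alpha H_\alpha S_2H_\alpha=S_2. \tag{6}$$
Each $H_\alpha$ is real or purely imaginary, because $\Gamma$ never couples a real matrix to an imaginary one.

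*Step 2: a gain from entanglement.* Let $d_0=\operatorname{tr}(D)/2$, which is nonzero. By (3), $\mathsf M(D,X)=\mathsf M(X,D)=d_0X$, and likewise for $Y$. Hence
$$\sum_\alpha\mathsf M(H_\alpha,H_\alpha)=\Lambda+szd_0^2(\mu_1+\mu_2)(XX-YY),$$
where $\Lambda$ is diagonal and $\langle00|\Lambda|00\rangle=\beta^2$. Take $\psi=\cos t\,|00\rangle+\sin t\,|11\rangle$. The second term contributes positively at first order in $t$, while the first changes only at second order. For small $t>0$, therefore,
$$\gamma:=\sum_\alpha Q_\psi(H_\alpha)>\beta^2 .$$

*Step 3: a probability distribution.* For $i,j\in\{0,1\}^2$, put
$$P(i,j)=\sum_\alpha Q_\psi\big(H_\alpha,\ (H_\alpha)_{ij}|i\rangle\langle j|\big).$$
These numbers sum to $\gamma$. Since $\psi$ is real, complex conjugation permutes the snapshots and preserves their probabilities. As $\overline{H_\alpha}=\pm H_\alpha$, each $P(i,j)$ is real. Hermiticity then gives $P(i,j)=P(j,i)$.

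At $s=t=0$, polarizing (4) gives
$$P(i,j)=(S_2)_{ii}(S_2)_{jj}\sum_\alpha|(F_\alpha)_{ij}|^2>0 .$$
We fix $s$, and then $t$, small enough that all these entries stay positive and $\gamma>\beta^2$.

*Step 4: tensor powers.* On $2m$ qubits use the input $\tau=(|\psi\rangle\langle\psi|)^{\otimes m}$, and let $H_{\vec\alpha}=\bigotimes_lH_{\alpha_l}$. Let $\Pi_h$ project onto Hamming weight $h$, and put
$$G_{\vec\alpha}=\sum_h\Pi_hH_{\vec\alpha}\Pi_h.$$
On the range of $\Pi_h$, the matrix $S_{2m}$ is a positive scalar $s_h$, so $\Pi_h\preceq S_{2m}/s_h$. By (6),
$$\sum_{\vec\alpha}G_{\vec\alpha}^2\preceq\sum_hs_h^{-1}\,\Pi_h\Big(\sum_{\vec\alpha}H_{\vec\alpha}S_{2m}H_{\vec\alpha}\Big)\Pi_h=I .$$

Draw $m$ independent pairs $(i_l,j_l)$ from $P/\gamma$. The difference of their Hamming weights is a symmetric walk that can stay in place. The local limit theorem gives
$$\sum_{\vec\alpha}Q_\tau(H_{\vec\alpha},G_{\vec\alpha})=\gamma^m\Pr\Big[\sum_l|i_l|=\sum_l|j_l|\Big]\ge\frac{c\gamma^m}{\sqrt m}.$$
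Since $\sum Q_\tau(H_{\vec\alpha})=\gamma^m$, Cauchy–Schwarz gives $\sum Q_\tau(G_{\vec\alpha})\ge c\gamma^m/m$. By Lemma 2, $v_{2m}\ge c\gamma^m/m$. The limit is thus at least $\sqrt\gamma>\beta$. ∎

## Appendix D. Proof of Theorem 3

We first show that any POVM element is nearly separable on most sets $B$. We then show that nearly separable measurements cannot do much better than Pauli shadows. Put
$$\delta=\frac{\sqrt2\,k\,3^k}{\sqrt{d-k+1}},\qquad\text{so that}\quad 3\cdot72^k\delta\le\xi .$$

**Lemma 3.** *For every $d$-qubit state $\omega$,*
$$\mathbb E_B\min_{\pi\text{ separable}}\|\omega_B-\pi\|_1^2\le\delta^2.$$

*Proof.* Apply the six-outcome Pauli measurement to every qubit, and order the qubits uniformly at random. Let $h_t$ be the entropy of outcome $t+1$ given the first $t$ outcomes, averaged over the ordering. The sequence $h_t$ is nonincreasing and lies in $[0,\ln6]$.

Condition on the first $t$ outcomes, and let $B$ consist of the next $k$ qubits. The average relative entropy between the law of the outcomes on $B$ and the product of its marginals is
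$$\sum_{s=0}^{k-1}(h_t-h_{t+s}).$$
Summed over $0\le t\le d-k$, this telescopes to at most $\frac12k^2\ln6$. By Pinsker's inequality, for some $t$ the mean squared $\ell_1$ distance between the two laws is at most $2k^2/(d-k+1)$.

Averaging snapshots under the first law gives the conditional state on $B$. Averaging under the second gives the product of its single-qubit marginals. This averaging increases distances by a factor of at most $3^k$. The conditional states average to $\omega_B$, and the product states average to a separable state. Jensen's inequality completes the proof. ∎

Fix a protocol and a set $B$, and write $A_x=A_x^B$. Discard zero POVM elements and define
$$\mu(x)=2^{-d}\operatorname{tr}E_x,\qquad \omega_x=\operatorname{tr}_{B^c}(E_x)/\operatorname{tr}E_x .$$
Let $\pi_x$ be a separable state closest to $\omega_x$, and put
$$\delta_B^2=\mathbb E_\mu\|\omega_x-\pi_x\|_1^2,\qquad R_B^2=\mathbb E_\mu\|A_x\|_1^2 .$$
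Lemma 3, applied to each $E_x/\operatorname{tr}E_x$, gives $\mathbb E_B\delta_B^2\le\delta^2$. Summing over Pauli strings, $\|A\|_1^2\le2^k\operatorname{tr}A^2=\sum_P\operatorname{tr}(PA)^2$. Hence
$$R_B^2\le4^k\,r(I/2^d,B). \tag{7}$$

**Lemma 4.** *Let $\tau$ be a state and $O$ a contraction on $B$. Let $U$ be a product of independent Haar single-qubit unitaries on $B$. On the input $U\tau U^\dagger\otimes I/2^{d-k}$,*
$$\mathbb E_U\mathbb E_x\operatorname{tr}(UOU^\dagger A_x)^2\ge Q_\tau(O)-18^k(1+2R_B)\delta_B .$$
*Moreover, $R_B\ge3^k/(1+4^k\delta_B)$.*

*Proof.* Write $|\mathbf 0\rangle=|0\rangle^{\otimes k}$. Draw $x$ from $\mu$. Given $x$, draw a product unitary $V$ such that $\mathbb E[V|\mathbf 0\rangle\langle\mathbf 0|V^\dagger\mid x]=\pi_x$. Draw $U$ independently. All expectations below refer to this experiment. Set
$$\bar A=\mathbb E\operatorname{diag}(V^\dagger A_xV),\qquad \hat A=\operatorname{diag}(2,-1)^{\otimes k},$$
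where $\operatorname{diag}$ of a matrix keeps its diagonal.

*Step 1: unbiasedness nearly determines $\bar A$.* Equation (1) extends linearly to all matrices. Applied to $P\otimes I$ for a Pauli string $P$ on $B$, it gives
$$\mathbb E[\operatorname{tr}(P\omega_x)\operatorname{tr}(PA_x)]=1.$$
Replacing $\omega_x$ by $\pi_x$ changes the left side by at most $R_B\delta_B$.

For $J\subseteq B$, let $Z_J$ be the product of $Z$ over $J$. Then
$$VZ_JV^\dagger=\sum_{P:\ \operatorname{supp}P=J}\langle\mathbf 0|V^\dagger PV|\mathbf 0\rangle\,P.$$
The sum has $3^{|J|}$ terms, so
$$\big|\operatorname{tr}(Z_J\bar A)-3^{|J|}\big|\le3^{|J|}R_B\delta_B.$$
Since $\operatorname{tr}(Z_J\hat A)=3^{|J|}$, expanding in the matrices $Z_J$ gives
$$\|\bar A-\hat A\|_1\le4^kR_B\delta_B. \tag{8}$$
Thus $R_B\ge\|\bar A\|_1\ge3^k-4^kR_B\delta_B$, which is the last claim.

*Step 2: comparison with a product measurement.* Put $W=U^\dagger V$. This is a Haar product unitary independent of $(x,V)$. Define
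$$f=\operatorname{tr}(UOU^\dagger A_x),\qquad g=\operatorname{tr}(W^\dagger OW\hat A),\qquad l=2^k\langle\mathbf 0|W^\dagger\tau W|\mathbf 0\rangle,$$
$$l_\omega=2^k\operatorname{tr}(U\tau U^\dagger\omega_x),\qquad l_\pi=2^k\operatorname{tr}(U\tau U^\dagger\pi_x)=\mathbb E[l\mid x,U].$$
The second moment in the lemma equals $\mathbb E[l_\omega f^2]$.

Let $h=\mathbb E[lg\mid x,U]/l_\pi$, with $h=0$ if $l_\pi=0$. Then $|g|,|h|\le3^k$ and $|f|\le\|A_x\|_1$. We use $f^2\ge2fh-h^2$ and $|l_\omega-l_\pi|\le2^k\|\omega_x-\pi_x\|_1$ to obtain
$$\mathbb E[l_\omega f^2]\ge\mathbb E[l_\pi(2fh-h^2)]-(2\cdot6^kR_B+18^k)\delta_B. \tag{9}$$
By definition, $\mathbb E[l_\pi fh]=\mathbb E[lfg]$. By Cauchy–Schwarz and the spherical version of Lemma 1,
$$\mathbb E[l_\pi h^2]\le\mathbb E[lg^2]=Q_\tau(O).$$

*Step 3: the cross term.* We have $f=\operatorname{tr}(W^\dagger OW\,V^\dagger A_xV)$. Replacing $W$ by $WZ_J$ preserves its distribution and leaves $l$ and $g$ unchanged. Averaging over $J$ therefore gives
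$$\mathbb E[lfg]=\mathbb E\big[lg\operatorname{tr}(W^\dagger OW\bar A)\big]\ge Q_\tau(O)-12^kR_B\delta_B ,$$
where we used (8) and $\mathbb E\,l=1$. Substitute into (9) and use $6^k+12^k\le18^k$. ∎

**Part 1.** Choose $B$ with $\delta_B\le\delta$. If $r(I/2^d,B)\ge4^k$, the bound on $\mathcal R^{\max}$ follows from Theorem 2. Otherwise $R_B\le4^k$ by (7). Apply Lemma 4 to a pair $(\tau,O)$ attaining $v_k$. The error is at most $3\cdot72^k\delta\le\xi$.

For $\mathcal R^{\rm avg}$ we may likewise assume $\mathbb E_Br(I/2^d,B)\le4^k$, so that $\mathbb E_BR_B^2\le16^k$. Let $O$ attain $v_k^{\rm sep}$ at $|\mathbf 0\rangle$. Use the input $\bigotimes_{j=1}^dU_j|0\rangle$ with independent Haar $U_j$, and on each $B$ use the correspondingly rotated copy of $O$.

Second moments are linear in the input, so averaging the $U_j$ outside $B$ makes those qubits maximally mixed. Lemma 4 and Cauchy–Schwarz give
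$$\mathcal R^{\rm avg}\ge v_k^{\rm sep}-18^k(1+2\cdot4^k)\delta\ge v_k^{\rm sep}-\xi .$$

**Part 2.** The value of $\mathcal R^{\max}$ is the definition of $v_k$. For any separable $\pi$ and contraction $O$,
$$Q_{\rho_B}(O)\le v_k^{\rm sep}+v_k\|\rho_B-\pi\|_1.$$
Lemma 3 gives $\mathcal R^{\rm avg}\le v_k^{\rm sep}+v_k\delta\le v_k^{\rm sep}+\xi$.

**Part 3.** Here $\|A_x^B\|_1=|w_x^B|$. By Lemma 4,
$$\mathbb E_x(w_x^B)^2=R_B^2\ge9^k(1-2\cdot4^k\delta_B).$$
Averaging over $B$ proves the claim.

Finally, $d\ge10^{7k}$ implies $\xi\le1$. Since $v_k^{\rm sep}\ge3^k\ge3$, the last assertion follows from Theorem 1. ∎

## Appendix E. Proof of Theorem 4

Let $N=(X+Y+Z)/\sqrt3$ and $T=XX+YY+ZZ-NN$. Rotating $N$ to $Z$ on both qubits turns $T$ into $XX+YY$. So $T$ vanishes where $NN=1$ and has eigenvalues $\pm2$ where $NN=-1$. On three qubits define
$$\rho=\frac18\Big(I+\frac12NN\Big)\otimes I,\qquad \Delta=\frac1{148}\Big[(18NN+I)\otimes Z+\frac{\sqrt{35}}2\,T\otimes X\Big].$$
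The matrix in brackets has four eigenvalues of modulus $19$ and four of modulus $\sqrt{17^2+35}=18$. Thus $\|\Delta\|_1=1$. Also $\operatorname{tr}\Delta=0$.

Consider an outcome $x$ with axes $(i,j,l)$ and signs $(s_1,s_2,s_3)$, and put $s=s_1s_2$. Then $\operatorname{tr}(E_x\rho)=(1+s/6)/216$, and
$$27\cdot148\,\operatorname{tr}(E_x\Delta)=\begin{cases}(6s+1)s_3,&l=Z,\\[2pt] \frac{\sqrt{35}}2\big(\delta_{ij}-\frac13\big)ss_3,&l=X,\\[2pt] 0,&l=Y.\end{cases}$$
For a uniform sign $s$,
$$\mathbb E\frac{(6s+1)^2}{1+s/6}=36,\qquad \mathbb E\frac1{1+s/6}=\frac{36}{35}.$$
Since $\sum_{i,j}(\delta_{ij}-\frac13)^2=2$, we obtain
$$\chi:=\sum_x\frac{\operatorname{tr}(E_x\Delta)^2}{\operatorname{tr}(E_x\rho)}=\frac{216\cdot8}{(27\cdot148)^2}\,(324+18)=\frac1{27}\cdot\frac{1368}{1369}.$$

Let $m=k/3$ and define
$$O=(\operatorname{sign}\Delta)^{\otimes m},\qquad \tau_0=\tfrac12\big(\rho^{\otimes m}+|\Delta|^{\otimes m}\big),\qquad \tau_1=\tau_0+3\varepsilon\Delta^{\otimes m}.$$
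Both $\tau_0$ and $\tau_1$ are states, because $3\varepsilon\le1/2$. Their expectations of $O$ differ by $3\varepsilon$.

Since $\tau_0\succeq\rho^{\otimes m}/2$, the $\chi^2$ divergence of one outcome under $\tau_1$ from one under $\tau_0$ is at most $18\varepsilon^2\chi^m$. The relative entropy for $n$ outcomes is therefore at most $18n\varepsilon^2\chi^m$.

A successful estimator forces total variation distance at least $1/3$ between the two laws. By Pinsker's inequality, their relative entropy is then at least $2/9$. Hence $n\ge\chi^{-m}/(81\varepsilon^2)$. ∎

## Appendix F. Proof of Theorem 5

**Upper bounds.** The parameter-shift identity reads
$$\partial_jL_y(\vec a)=L_y(\vec a+\tfrac\pi4e_j)-L_y(\vec a-\tfrac\pi4e_j).$$
Since $0\preceq L_y\preceq I$, each $\partial_jL_y$ is a contraction. Applying the identity twice bounds each second derivative by $2$, so the Hessian of $\mathcal L$ has norm at most $2p$.

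The estimate $g$ is unbiased and $\mathbb E\|g\|_2^2\le pv_k$. Therefore
$$\mathbb E\mathcal L(\vec a^{(t+1)})\le\mathbb E\mathcal L(\vec a^{(t)})-\eta\,\mathbb E\|\nabla\mathcal L(\vec a^{(t)})\|_2^2+\eta^2p^2v_k .$$
Summing over $t$ proves (2) for every $C\ge p^2v_k$. For separable samples, $v_k$ may be replaced by $v_k^{\rm sep}$. Theorems 1 and 2 give the stated constants.

**Lower bound.** Let $O$ attain $v_{k-1}^{\rm sep}$ at $|0\rangle^{\otimes(k-1)}$, with its sign chosen so that its mean is nonnegative. The contraction $\tilde O=(I+O)/2$ has mean $b\in[\frac12,1]$, and its shadow estimate has second moment at least $v_{k-1}^{\rm sep}/4$.

The ansatz is $e^{iaY}$ on qubit $k$, followed by the two-outcome POVM with $M_1=(I+\tilde O\otimes Z)/2$. Every sample is $|0\rangle^{\otimes k}$ with label $0$, and the loss is the 0–1 loss. Then $\mathcal L'(a)=-b\sin2a$, and the gradient observable is
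$$\tilde O\otimes(\cos2a\,X-\sin2a\,Z).$$
By Lemma 1, $\nu:=\mathbb E g^2$ does not depend on $a$. By Theorem 1,
$$\nu\ge\tfrac34v_{k-1}^{\rm sep}\ge c\beta^k.$$
Also $|g|\le3^k$ and $|\mathbb E g|\le1$.

Take $\eta=2/\nu$. Taylor's theorem gives
$$\mathbb E\big[e^{4ia^{(t+1)}}\mid a^{(t)}\big]=e^{4ia^{(t)}}\big(1-8\eta^2\nu+\zeta_t\big),\qquad |\zeta_t|\le4\eta+\tfrac{32}3\eta^33^k\nu .$$
Since $\beta>3$, for large $k$ we have
$$\frac{|\zeta_t|}{8\eta^2\nu}\le\frac14+\frac{8\cdot3^k}{3\nu}\le\frac12 .$$
Taking expectations and telescoping,
$$\Big|\frac1n\sum_{t=1}^n\mathbb E\,e^{4ia^{(t)}}\Big|\le\frac12+\frac1{4\eta^2\nu n}.$$
As $\mathcal L'(a)^2=\frac{b^2}2(1-\cos4a)$, it follows that
$$\liminf_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\,\mathcal L'(a^{(t)})^2\ge\frac1{16}.$$

If $C<\nu/32$, then $\epsilon=2C/\nu$ is below $1/16$ and gives exactly this step size, contradicting (2) for large $n$. Every convergence constant is therefore at least $\nu/32\ge c\beta^k$. ∎
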